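# The Irreducible Bias of Wasserstein Barycenter Matching for Graph Size Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein barycenter matching (WBM) layer of Chu et al. (2023) summarizes a class of graphs by the barycenter of their node embeddings. We determine how much of the error due to small graph size this removes. Consider a fixed Lipschitz message passing network of output width $d\ge5$, and an exact barycenter of $n$ weighted $N$-node graphs sampled from one graphon with degrees bounded below. Let $\nu$ be the limiting law of a node embedding and $p$ the density of its absolutely continuous part. As $n,N\to\infty$ at arbitrary relative speeds, the barycenter, tested against $C^2$ functions, equals
$$\nu-\frac{\beta_d}{2d}\,N^{-2/d}\,\Delta\big(p^{1-2/d}\big)+o(N^{-2/d}),$$
where $\beta_d$ is the optimal cost of transporting Lebesgue measure to a Poisson process. If $p\ne0$, no number of training graphs brings the $\mathcal W_2$ error below order $N^{-2/d}$. The root mean square error is always $o(N^{-1/d})$, and examples with continuous densities show that no faster rate holds in general. For the uniform law on a cube it is at least of order $N^{-3/(2d)}$, for every $n$. The key step is that Lebesgue measure is the only stationary barycenter of the Poisson process.

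## 1. Introduction

A message passing neural network (MPNN) trained on small graphs is often applied to large ones. To make this transfer reliable, Chu et al. (2023) replace pooling by a WBM layer. The layer stores one Wasserstein barycenter per class and describes a graph by the distances from its node embeddings to these barycenters.

The design relies on a consensus of many small graphs being close to the graphon limit. Their analysis expresses this as a squared error of order $1/N+1/n$ for $n$ graphs with $N$ nodes (their Eq. (B.17)). It then arrives at a size generalization rate of $N^{-2/d}$ for large embedding width $d$.

A barycenter is a nonlinear average, however, and averaging need not remove the effect of a fixed $N$. We ask what error remains when training graphs are unlimited in number but limited in size. On the real line, order statistics answer this question. In higher dimensions there is no comparable formula for the barycenter.

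Our contributions concern $d\ge5$, a fixed network, exact barycenters and the mild conditions of Appx. A.

- We compute the leading bias of the barycenter, with no regularity assumption on the embedding law. It is one backward step of a fast diffusion equation (Thm. 4.1). It yields an error floor of order $N^{-2/d}$ whenever the law has an absolutely continuous part (Cor. 4.2).
- We find the best $\mathcal W_2$ rate valid for all graphons. The error is $o(N^{-1/d})$ as $n,N\to\infty$ (Thm. 4.3), and the little-$o$ can be arbitrarily slow whatever $n$ is (Thm. 5.1).
- We show that the boundary of the cube raises the floor to $N^{-3/(2d)}$ (Thm. 5.2).
- We give the leading constant in the size dependence of the layer's own-class coordinate (Prop. 4.5).

## 2. Related Work

**MPNNs on random graphs.** Keriven et al. (2020), Maskey et al. (2022) and Cordonnier et al. (2024) prove convergence of node embeddings to their graphon limits. Our Lemma A.2 is a simple estimate of this type. It shows that, for a fixed network, correlations between nodes are of lower order than the effects studied here.

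**Barycenters of sampled measures.** In dimension one, Bigot et al. (2018) bound the risk of the empirical barycenter, and Peng et al. (2026) study its bias under sparse sampling. In general dimension, Carlier et al. (2024) obtain a squared error of order $N^{-1/(3d)}$ for finitely many regular marginals and $d>4$. Li et al. (2026) study smoothed estimators, and Heinemann et al. (2022) treat finitely supported marginals. The parametric rate of Le Gouic et al. (2022), invoked by Chu et al., requires bi-Lipschitz transport maps from the barycenter to the sampled measures. This is not available for random empirical measures.

Bellemare et al. (2017) and Stanczuk et al. (2021) observe that expected sample Wasserstein losses can have the wrong minimizer. We know of no earlier leading-order formula for this bias, over all measures, in dimension above one.

**Random matching.** Huesmann & Sturm (2013) construct the optimal allocation of Lebesgue measure to a Poisson process. Huesmann et al. (2024) and Huesmann & Wachtel (2026) show that it gives the exact asymptotic cost between a law and one sample. We use these results and the random-shift construction of stationary limits from this literature. There both marginals are prescribed. Here one marginal is a free minimizer, which we identify through the Pompeiu property of polytopes (Machado & Robins, 2023).

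## 3. Preliminaries

We consider one class at a time and write $d=F_L$ for the output width. Lebesgue measure is $\mathcal L$.

**Definition 3.1** (embeddings). Let $(\chi,\mu)$ be a probability space with a graphon $\mathcal A:\chi^2\to[0,1]$ and a signal $f$. An $N$-node graph has i.i.d. latent points $\xi_i\sim\mu$, weights $a_{ij}=\mathcal A(\xi_i,\xi_j)$ and features $\mathbf f_i^{(0)}=f(\xi_i)$. The MPNN computes
$$\mathbf m_i^{(l)}=\frac{\sum_j a_{ij}\Phi^{(l)}(\mathbf f_i^{(l-1)},\mathbf f_j^{(l-1)})}{\sum_j a_{ij}},\qquad \mathbf f_i^{(l)}=\Psi^{(l)}(\mathbf f_i^{(l-1)},\mathbf m_i^{(l)}).$$
Replacing the sums by integrals against $\mu$ defines functions $m^{(l)},f^{(l)}$ on $\chi$. Put $Z_i=\mathbf f_i^{(L)}$ and $Y_i=f^{(L)}(\xi_i)$. The $Y_i$ are i.i.d. with the *embedding law* $\nu=f^{(L)}_\#\mu$ on $\mathbb R^d$. We denote by $p$ the density of the absolutely continuous part of $\nu$, and set
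$$I=\int p^{1-2/d}\,dx.$$

**Definition 3.2** (class barycenter; Chu et al., 2023). Take $n$ independent $N$-node graphs, with embeddings $Z_{k,i}$ and empirical measures $\hat\nu_k=\frac1N\sum_i\delta_{Z_{k,i}}$. A *class barycenter* $\hat b$ is any measurably chosen minimizer of
$$b\mapsto\frac1n\sum_{k=1}^n\mathcal W_2^2(b,\hat\nu_k)$$
over probability measures. The minimum value is $V$. The corresponding WBM coordinate of a graph with empirical measure $\hat\nu$ is $\mathcal W_2(\hat b,\hat\nu)$.

**Definition 3.3** (allocation constant). A *stationary coupling* is a random measure $Q$ on $\mathbb R^d\times\mathbb R^d$ whose law is invariant under $(x,y)\mapsto(x+z,y+z)$ for all $z$. Its cost is
$$\mathrm{cost}(Q)=\mathbb E\int_{\mathbb R^d\times[0,1)^d}|x-y|^2\,dQ.$$
We write $\beta=\beta_d\in(0,\infty)$ for the least cost of coupling $\mathcal L$ with a unit Poisson process, and $Q^*$ for the optimal coupling (Lemma D.1).

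## 4. The Limits of Barycenter Matching

Throughout, $d\ge5$ and Assumption A.1 holds. Limits are taken as $n,N\to\infty$, with no relation between the two. Proofs are in Appx. B.

### 4.1. Problem Formulation and Analysis

The graphon counterpart of $\hat b$ is $\nu$ (Chu et al., Eq. (18)). A single graph approximates $\nu$ with
$$\mathbb E\,\mathcal W_2^2(\hat\nu_1,\nu)=(\beta I+o(1))N^{-2/d}, \tag{1}$$
by Lemmas A.2 and D.2. Comparing $\hat b$ with the competitor $\nu$ shows that $\mathcal W_2(\hat b,\nu)$ is at most of order $N^{-1/d}$. The question is how much more the consensus achieves.

### 4.2. The Bias of the Barycenter

**Theorem 4.1** (exact bias). *For every $\zeta\in C^2(\mathbb R^d)$,*
$$N^{2/d}\int\zeta\,d(\nu-\hat b)\ \longrightarrow\ \frac{\beta}{2d}\int p^{1-2/d}\,\Delta\zeta\,dx\qquad\text{in }L^1. \tag{2}$$

To first order, forming the barycenter runs the equation $\partial_tp=\Delta(p^{1-2/d})$ backward for time $\beta N^{-2/d}/(2d)$. The limit does not depend on the choice of barycenter or on how fast $n$ grows.

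**Corollary 4.2** (error floor). *Suppose $p\neq0$, and let $\varsigma^2$ be the total variance of $\nu$. For every $\epsilon>0$, with probability tending to one,*
$$\mathcal W_2(\hat b,\nu)\ge(1-\epsilon)\frac{\beta I}{2\varsigma}\,N^{-2/d}.$$

*Proof.* Let $x_0$ be the mean of $\nu$ and $t=\int|x-x_0|^2d(\nu-\hat b)$. The triangle inequality through $\delta_{x_0}$ gives $\mathcal W_2(\hat b,\nu)\ge\varsigma-\sqrt{\varsigma^2-t}\ge t/(2\varsigma)$. By (2), $N^{2/d}t\to\beta I$. □

Since $N^{-4/d}\gg1/N$, taking $n\ge N$ shows that the estimate $\mathcal W_2^2(\hat b,\nu)\lesssim1/N+1/n$ fails for every embedding law with $p\ne0$. The barycenter does nevertheless improve on the scale in (1).

**Theorem 4.3** (universal rate). $\mathbb E\,\mathcal W_2^2(\hat b,\nu)=o(N^{-2/d})$.

Thm. 5.1 shows that this rate cannot be improved. Both theorems above come from magnifying space by $N^{1/d}$. A randomly chosen training graph then becomes a Poisson process, asymptotically independent of the magnified barycenter. The following result identifies that barycenter.

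**Proposition 4.4** (the barycenter of the Poisson process). *Let $Q$ be a stationary coupling whose marginals are a locally finite random measure $\rho$ and a unit Poisson process $\Pi$. Suppose $\rho$ and $\Pi$ are independent. Then $\mathrm{cost}(Q)\ge\beta$. If equality holds, then $\rho=\mathcal L$ and $Q=Q^*$ almost surely.*

### 4.3. Theoretical Analysis of the WBM Layer

**Proposition 4.5** (size dependence of the layer).

*(a) Let $\hat\nu'$ come from an $N'$-node graph of the same class, with $N'\to\infty$. Then, in $L^2$,*
$$\mathcal W_2(\hat b,\hat\nu')=\sqrt{\beta I}\,N'^{-1/d}+o\big(N^{-1/d}+N'^{-1/d}\big).$$

*(b) Let another class have embedding law $\nu'=(\nabla\phi)_\#\nu$, with $\phi\in C^2(\mathbb R^d)$ convex. Then, in $L^1$,*
$$\mathcal W_2^2(\hat b,\nu')=\mathcal W_2^2(\nu,\nu')+\frac\beta d\,N^{-2/d}\int p^{1-2/d}(\Delta\phi-d)\,dx+o(N^{-2/d}).$$

*Remark 4.6.* Suppose $p\ne0$ and $N'\ge2N$. By (a), passing from the training size to size $N'$ shifts the own-class coordinate by
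$$(1+o(1))\sqrt{\beta I}\,\big(N^{-1/d}-N'^{-1/d}\big).$$
Thus the rates $N^{-2/d}$ and $N^{-1/3}$ of Chu et al. (Prop. 4.11) cannot hold for this coordinate uniformly in $n$. Their Lemma I.2 states for $\mathcal W_2$ a bound that Fournier & Guillin (2015) prove for $\mathcal W_2^2$. Their Algorithm 1 uses squared coordinates, and for the squared own-class coordinate the exponent $2/d$ is exact. Part (b) describes the bias that persists even on infinitely large test graphs.

*Remark 4.7.* If $p\ne0$, every measure with $O(N)$ atoms is at distance at least a constant times $N^{-1/d}$ from $\nu$ (Graf & Luschgy, 2000). Barycenters capped at the training graph size therefore cannot attain the rate of Thm. 4.3. Some barycenter has at most $nN$ atoms (Anderes et al., 2016), so that theorem also needs $n\to\infty$.

## 5. Examples

Every compactly supported law $\nu$ is an embedding law. Take $\chi=\operatorname{supp}\nu$, $\mu=\nu$, $f(x)=x$, $\mathcal A\equiv1$, and one layer with $\Phi=0$ and $\Psi(a,m)=a$. Then $Z_i=Y_i$. We use this model in both examples, so correlations between nodes play no part in the lower bounds. Proofs are in Appx. C.

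**Theorem 5.1** (arbitrarily slow improvement). *Let $d\ge5$ and $\epsilon_N\downarrow0$. There is a law $\nu$ with a continuous, compactly supported density such that, for infinitely many $N$, every $n\ge1$ and every class barycenter,*
$$\mathbb E\,\mathcal W_2^2(\hat b,\nu)\ge\epsilon_N^2\,N^{-2/d}.$$

**Theorem 5.2** (boundary layer). *Let $d\ge5$ and let $\nu$ be uniform on $[0,1]^d$. There is $c_d>0$ such that, for all $N\ge4^d$, every $n\ge1$ and every class barycenter,*
$$\mathbb E\,\mathcal W_2^2(\hat b,\nu)\ge c_d\,N^{-3/d}.$$

The barycenter therefore misses the rate $N^{-2/d}$ in $\mathcal W_2$ even for the uniform law, with unlimited training data.

## 6. Conclusion and Discussion

When the embedding law has an absolutely continuous part, consensus improves on a single graph but can at most double its $\mathcal W_2$ error exponent. In general it gains no power of $N$, and it leaves the explicit bias (2).

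We have not determined the exact $\mathcal W_2$ exponent for individual regular densities. We expect Thm. 5.2 to be sharp for the cube as $n\to\infty$, but our upper bound there is only Thm. 4.3. Widths $d\le4$ and networks trained jointly with the barycenters are also outside our results.

---

**Organization of the appendix.** Section A gives the assumptions. Section B proves the results of Section 4, and Section C those of Section 5. Section D states the external results used.

## A. Regularity Assumptions

**Assumption A.1.** The signal $f$ is bounded and measurable. The graphon is measurable, with $\mathcal A(s,s)>0$ and $\int\mathcal A(s,t)\,d\mu(t)\ge\kappa>0$ for all $s$. The functions $\Phi^{(l)},\Psi^{(l)}$ are Lipschitz and do not depend on $n$, $N$ or the sampled graphs.

These conditions hold in the setting of Chu et al.'s theorems.

**Lemma A.2** (node correlations). *All $Z_i$ and $Y_i$ lie in a fixed bounded set, and $\mathbb E|Z_i-Y_i|^2\le C/N$.*

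*Proof.* Messages are weighted averages, so boundedness follows by induction on the layer. Let $e_i^{(l)}=|\mathbf f_i^{(l)}-f^{(l)}(\xi_i)|$, so that $e_i^{(0)}=0$. Set
$$R_i=\frac1N\sum_ja_{ij}\Big[\Phi^{(l)}\big(f^{(l-1)}(\xi_i),f^{(l-1)}(\xi_j)\big)-m^{(l)}(\xi_i)\Big].$$
Given $\xi_i$, the terms with $j\ne i$ are independent, bounded and centered. Hence $\mathbb E|R_i|^2\le C/N$.

By Chebyshev's inequality, $\sum_ja_{ij}\ge\kappa N/2$ outside an event of probability $O(1/N)$. When this inequality holds,
$$e_i^{(l)}\le C\Big(e_i^{(l-1)}+\frac1N\sum_je_j^{(l-1)}+|R_i|\Big).$$
Exchangeability gives $\|e_1^{(l)}\|_{L^2}\le C(\|e_1^{(l-1)}\|_{L^2}+N^{-1/2})$. Induction finishes the proof. □

## B. Bias and Convergence of the Barycenter

We call the $n$ graphs the *data*. The auxiliary couplings and potentials solve finite linear programs, and we choose them measurably.

### B.1. Structure of a barycenter

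The following lemma uses the standard multi-marginal description of barycenters (Gangbo & Święch, 1998; Agueh & Carlier, 2011).

**Lemma B.1.** *Fix the data. There is a random tuple $(i_1,\dots,i_n)\in\{1,\dots,N\}^n$ with uniform marginals such that $X=\frac1n\sum_kZ_{k,i_k}$ has law $\hat b$ and each pair $(X,Z_{k,i_k})$ is optimally coupled. Moreover, $Z_{k,i_k}=T_k(X)$ for maps $T_k$ on $\operatorname{supp}\hat b$ satisfying*
$$\frac1n\sum_kT_k(x)=x,\qquad\frac1n\sum_k|T_k(x)-T_k(x')|\le2d\,|x-x'|. \tag{B.1}$$

*Proof.* Glue optimal couplings of $\hat b$ with the $\hat\nu_k$ along $X\sim\hat b$, keeping the node labels. The point $X$ must equal the average of its partners, since otherwise the law of that average would have a smaller objective. For the same reason, the tuple minimizes
$$\frac1n\sum_k\mathbb E|Z_{k,i_k}-X|^2=\text{const}-\mathbb E|X|^2$$
among all tuples with uniform marginals.

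Take two point tuples $(z_k)$ and $(z_k')$ of positive probability, with averages $x$ and $x'$. For $J\subset\{1,\dots,n\}$ put $\alpha=\frac1n\sum_{k\in J}(z_k-z_k')$. Exchanging the entries in $J$ on a small amount of mass preserves the marginals. Optimality therefore gives
$$|x-\alpha|^2+|x'+\alpha|^2\le|x|^2+|x'|^2,$$
so $|\alpha|\le|x-x'|$. For each of the $d$ coordinates, apply this to the set of $k$ where that coordinate of $z_k-z_k'$ is positive, and to its complement. Summing gives $\frac1n\sum_k|z_k-z_k'|\le2d|x-x'|$. In particular, $x$ determines $(z_k)$. □

### B.2. Proof of Proposition 4.4

Stationarity gives $\mathbb EQ([0,1)^d\times\mathbb R^d)=\mathbb EQ(\mathbb R^d\times[0,1)^d)=1$, so $\mathbb E\rho=\mathcal L$. By independence, $\bar Q=\mathbb E[Q\mid\Pi]$ couples $\mathcal L$ with $\Pi$. It is an equivariant function of $\Pi$ and has the same cost as $Q$. Lemma D.1 gives $\mathrm{cost}(Q)\ge\beta$.

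Suppose equality holds, so that $\bar Q=Q^*$. For $y\in\Pi$, let $C_y$ be the interior of its cell. The measure $Q^*$ is concentrated on the $\Pi$-measurable set $\bigcup_yC_y\times\{y\}$, so almost surely $Q$ is too. The $C_y$ are disjoint, and hence
$$\rho(C_y)=1\quad\text{for every }y\in\Pi,\ \text{almost surely}. \tag{B.2}$$

Fix an isometry $g$. By uniqueness of $Q^*$, the cells of $g\Pi$ are almost surely the images of the cells of $\Pi$. By independence, $(\rho,g\Pi)$ has the same law as $(\rho,\Pi)$. Thus (B.2) gives $\rho(gC)=1$ almost surely, where $C$ is the open cell of $\Pi$ containing the origin.

By Fubini's theorem, almost surely $(\rho-\mathcal L)(gC)=0$ for Haar-almost every $g$. Convolve $\rho-\mathcal L$ with a continuous, compactly supported function. The result is continuous, and its integral over $gC$ vanishes for almost every $g$, hence for every $g$. By Lemma D.3 the convolution is zero. Therefore $\rho=\mathcal L$, and $Q=Q^*$ follows from the concentration of $Q$ on the cells. □

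We record two further facts. Uniqueness makes $Q^*$ isotropic, so
$$\mathbb E\int_{\mathbb R^d\times[0,1)^d}(y-x)(y-x)^\top dQ^*=\frac\beta d\,\mathrm{Id}. \tag{B.3}$$
For a Poisson process of intensity $\lambda>0$, dilation replaces $\mathcal L$ by $\lambda\mathcal L$ and $\beta$ by $\beta\lambda^{1-2/d}$, both in (B.3) and in Prop. 4.4.

### B.3. The local limit

Put $h=N^{-1/d}$, so that $N^{-1/2}=o(h^2)$. Thms. 4.1 and 4.3 are unaffected by translating and dilating the embeddings. We may thus assume that all $Y_{k,i}$ and $Z_{k,i}$ lie in $[1/4,3/4]^d$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

Given the data, draw the tuple of Lemma B.1 and an independent uniform index $K\in\{1,\dots,n\}$. Define
$$Z=Z_{K,i_K},\qquad Y=Y_{K,i_K},\qquad D_N=(Y-X)/h,\qquad\bar\nu=\frac1n\sum_k\hat\nu_k.$$
Given the data, $X\sim\hat b$ and $Z\sim\bar\nu$. Furthermore,
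$$\mathbb E[Z\mid\text{data},X]=X,\qquad\mathbb E|Z-Y|^2\le C/N. \tag{B.4}$$
Since $\mathbb E|Z-X|^2=\mathbb EV\le\mathbb E\mathcal W_2^2(\nu,\hat\nu_1)$, Eq. (1) gives
$$\limsup\mathbb E|D_N|^2\le\beta I. \tag{B.5}$$
The $nN$ points $Y_{k,i}$ are i.i.d. Lemmas A.2 and D.2 therefore give
$$\mathbb E\mathcal W_2^2(\bar\nu,\nu)\le C\big((nN)^{-2/d}+1/N\big)=o(h^2). \tag{B.6}$$

Let $q_K$ be the law of $(X,Y)$ given the data and $K$. Let $\pi$ be an optimal coupling of $\bar\nu$ and $\hat b$; its cost is at most $V$. Take an independent uniform point $U\in[0,1]^d$, and set $S(x)=(x-U)/h$. Define
$$\rho_N=NS_\#\hat b,\quad\Pi_N=\sum_i\delta_{S(Y_{K,i})},\quad Q_N=N(S\times S)_\#q_K,\quad\Gamma_N=N(S\times S)_\#\pi.$$
Finally, let $\sigma_N\in\{-1,1\}$ be any function of the data.

For every $x$ and every bounded Borel set $B$,
$$\mathbb E_U[N\mathbf 1_B(Sx)]\le|B|. \tag{B.7}$$
So the four random measures are tight in the vague topology. Along a subsequence,
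$$(U,\sigma_N,\rho_N,\Pi_N,Q_N,\Gamma_N)\Rightarrow(U,\sigma,\rho,\Pi,Q,\Gamma),$$
and $\sigma$ is independent of $U$.

**Lemma B.2.** *For almost every $u$, the following hold conditionally on $U=u$, with $\lambda=p(u)$.*

1. *The measures $\rho,\Pi,Q,\Gamma$ are jointly stationary.*
2. *$\Pi$ is Poisson with intensity $\lambda$ and is independent of $(\sigma,\rho)$.*
3. *$Q$ couples $\rho$ with $\Pi$. The measure $\Gamma$ couples $\lambda\mathcal L$ with $\rho$, has finite cost, and has cyclically monotone support.*

*Proof.* (1) Replacing $U$ by $U+hz$ translates the four measures by $-z$. It moves $U$ by $o(1)$ and changes its law by $o(1)$ in total variation. This gives conditional invariance under rational $z$, and continuity gives it for all $z$.

(2) By Lebesgue differentiation, $NS_\#\nu\to p(U)\mathcal L$ vaguely, almost surely. Hence, given $U=u$, the processes $\Pi_{N,k}=\sum_i\delta_{S(Y_{k,i})}$ are i.i.d. and converge in law to a Poisson process of intensity $p(u)$.

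Let $F$ and $H$ be bounded and continuous, and let $\bar F(\lambda)$ be the mean of $F$ under the Poisson law of intensity $\lambda$. Since $n\to\infty$, we have $\frac1n\sum_kF(\Pi_{N,k})\to\bar F(p(U))$ in $L^2$. Averaging over $K$ gives
$$\mathbb E[H(U,\sigma_N,\rho_N)F(\Pi_N)]=\mathbb E[H(U,\sigma_N,\rho_N)\bar F(p(U))]+o(1).$$
The law of $U$ is fixed, so we may approximate $\bar F\circ p$ in $L^1$ by continuous functions and pass to the limit. This proves (2).

(3) By (B.5) and (B.7), the expected $Q_N$-mass of pairs with one endpoint in $B$ and length above $R$ is at most $C|B|/R^2$. The same holds for $\Gamma_N$. Thus the marginals pass to the limit.

For $\vartheta\in C_c^1(\mathbb R^d)$, integrating over $U$ and using (B.6) gives
$$\mathbb E\Big|\int\vartheta\,d\big(NS_\#(\bar\nu-\nu)\big)\Big|\le\|\nabla\vartheta\|_{L^1}\,\mathbb E\mathcal W_1(\bar\nu,\nu)/h\to0.$$
This identifies the first marginal of $\Gamma$. Its cost is finite by Fatou's lemma. Its support is cyclically monotone because every support point of a vague limit is a limit of support points. □

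Fix a continuous $\varphi\ge0$ supported in the unit ball, with $\int\varphi=1$. For $h\le1/4$, define a probability measure by
$$\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[N\varphi(SY)\,\cdot\,].$$
Under it, the joint law of the data and $(X,Y,Z)$ is unchanged, and $|U-Y|\le h$.

Let $G(u,\sigma,\Gamma,w)\ge0$ be lower semicontinuous. The portmanteau theorem gives
$$\begin{aligned}\liminf\tilde{\mathbb E}\,G(U,\sigma_N,\Gamma_N,D_N)&=\liminf\mathbb E\int\varphi(y)G(U,\sigma_N,\Gamma_N,y-x)\,dQ_N\\&\ge\mathbb E\int\varphi(y)G(U,\sigma,\Gamma,y-x)\,dQ.\end{aligned} \tag{B.8}$$

Take $G=|w|^2$. By Lemma B.2 and Prop. 4.4, the right side is at least $\int\beta p(u)^{1-2/d}du=\beta I$. By (B.5), equality must hold. The equality case of Prop. 4.4 now yields
$$\mathbb E|D_N|^2\to\beta I,\qquad\rho=p(U)\mathcal L,\qquad Q\text{ is the optimal allocation to }\Pi. \tag{B.9}$$
On $\{p(U)=0\}$, all the limit measures vanish. Applying (B.8) to $|w|^2\mathbf 1_{\{|w|<R\}}$ and letting $R\to\infty$ shows that $|D_N|^2$ is uniformly integrable.

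### B.4. Proof of Theorem 4.1

Let $A_N$ and $A$ denote the left and right sides of (2). Choose $\sigma_N$ to be the sign of $A_N-A$, with value $1$ at zero.

By Lemma A.2 and independence of the $Y_{k,i}$, we have $\mathbb E|\int\zeta\,d(\bar\nu-\nu)|\le CN^{-1/2}=o(h^2)$. Then (B.4) gives
$$\mathbb E[\sigma_NA_N]=h^{-2}\,\tilde{\mathbb E}\big[\sigma_N\big(\zeta(Z)-\zeta(X)-\nabla\zeta(X)\cdot(Z-X)\big)\big]+o(1).$$
Under $\tilde{\mathbb E}$, both $X-U$ and $Z-U$ tend to zero in probability, and $(Z-X)/h-D_N\to0$ in $L^2$. Taylor's formula and uniform integrability give
$$\mathbb E[\sigma_NA_N]=\tfrac12\tilde{\mathbb E}\big[\sigma_N\,D_N^\top\nabla^2\zeta(U)D_N\big]+o(1).$$

Apply (B.8) to $C|w|^2\pm\sigma\,w^\top\nabla^2\zeta(u)w$, with $C$ large enough that both functions are nonnegative. Since $\mathbb E|D_N|^2\to\beta I$, the last expectation converges to its counterpart for $Q$.

By (B.9), $Q$ is a function of $(U,\Pi)$, and this pair is independent of $\sigma$. Eq. (B.3) therefore gives
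$$\mathbb E[\sigma_NA_N]\to\mathbb E[\sigma]\,\frac{\beta}{2d}\int p^{1-2/d}\Delta\zeta=\mathbb E[\sigma]A.$$
Hence $\mathbb E|A_N-A|=\mathbb E[\sigma_N(A_N-A)]\to0$. □

### B.5. Proof of Theorem 4.3

By (B.6), it is enough to prove $\mathbb E\mathcal W_2^2(\bar\nu,\hat b)=o(h^2)$.

**Step 1: $\Gamma$ is a translation.** Condition on $U=u$ with $\lambda=p(u)>0$. By Lemma B.2 and (B.9), $\Gamma$ is a cyclically monotone coupling of $\lambda\mathcal L$ with itself. By Rockafellar's theorem it is induced by $\nabla\psi_\infty$, for a finite convex function $\psi_\infty$ on $\mathbb R^d$.

The field $\nabla\psi_\infty(x)-x$ is stationary and locally integrable in mean, so its mean is constant. The nonnegative measure $\Delta\psi_\infty$ therefore has expectation $d\,\mathcal L$.

The image under $\nabla\psi_\infty$ of Lebesgue measure on any ball has density at most one. Lemma D.4 gives $\det\nabla^2\psi_\infty\ge1$ almost everywhere. By the arithmetic–geometric mean inequality, $\Delta\psi_\infty\ge d\,\mathcal L$.

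Comparing with the expectation shows that equality holds almost surely. Thus the distributional Hessian has no singular part and equals $\mathrm{Id}$. So $\Gamma$ is induced by $x\mapsto x+v$, for a random vector $v$.

**Step 2: nearby monotone sets.** Fix $\epsilon\in(0,1)$. Choose $R$ so that
$$\mathbb E\int\varphi(y)|y-x|^2\mathbf 1_{\{|y-x|<R\}}\,dQ\ge\beta I-\epsilon,$$
and put $t=\epsilon/(6R+6)$.

Let $O$ be the set of measures for which some $v\in\mathbb R^d$ has the following property: every point $(z,z+v)$ with $|z|\le R+3$ is at distance less than $t/2$ from the support. This set is vaguely open, by compactness of the ball. By Step 1, $\Gamma\in O$ on $\{p(U)>0\}$.

Suppose a monotone set contains the support of a measure in $O$. We claim that each of its points $(x,x')$ with $|x|\le R+2$ satisfies
$$|x'-x-v|\le3t. \tag{B.10}$$
Write $x'-x-v=re$ with $|e|=1$, and assume $r>t$. Compare $(x,x')$ with a support point within $t/2$ of $(x+te,x+te+v)$. Monotonicity gives $0\le-(r-t)t/2+3t^2/4$, which proves the claim.

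Let
$$\mathcal G=\{|D_N|<R,\ \Gamma_N\in O,\ |Z-Y|\le h\}.$$
Apply (B.8) to $|w|^2\mathbf 1_{\{|w|<R\}}\mathbf 1_O(\Gamma)$. Together with (B.9) and (B.4), this gives
$$\limsup\tilde{\mathbb E}\big[|D_N|^2\mathbf 1_{\mathcal G^c}\big]\le\epsilon. \tag{B.11}$$

**Step 3: duality.** Let $\psi$ be a maximum of finitely many affine functions with $\operatorname{supp}\pi\subset\partial\psi$. Kantorovich duality and the inequality $\psi(x)+\psi^*(x)\ge|x|^2$ give
$$\tfrac12\mathcal W_2^2(\bar\nu,\hat b)=\int\big(\tfrac{|x|^2}2-\psi\big)d\bar\nu+\int\big(\tfrac{|x|^2}2-\psi^*\big)d\hat b\le\int\big(\psi-\tfrac{|x|^2}2\big)\,d(\hat b-\bar\nu).$$
Choose $X'\in\partial\psi(X)$ as a function of the data and $X$. By (B.4), the right side is the conditional expectation, given the data, of
$$H_N=\tfrac12|Z-X|^2-\big[\psi(Z)-\psi(X)-X'\cdot(Z-X)\big].$$
The bracket is nonnegative, so $H_N\le h^2|D_N|^2+|Z-Y|^2$ always.

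The image of $\partial\psi$ under $S\times S$ is monotone and contains $\operatorname{supp}\Gamma_N$. On $\mathcal G$, both $SX$ and $SZ$ lie in the ball of radius $R+2$. By (B.10), $\partial\psi-\mathrm{id}$ then varies by at most $6th$ on the segment from $X$ to $Z$. Integrating along this segment gives
$$|H_N|\le6th\,|Z-X|\le\epsilon h^2\quad\text{on }\mathcal G.$$
With (B.11), we obtain $\limsup h^{-2}\mathbb EH_N\le2\epsilon$. Since $\epsilon$ was arbitrary, the theorem follows. □

### B.6. Proof of Proposition 4.5

(a) Let $\eta$ be the empirical measure of the points $Y_i$ of the test graph. Changing one point changes $\mathcal W_2^2(\nu,\eta)$ by at most $C/N'$. By the Efron–Stein inequality, its variance is at most $C/N'=o(N'^{-4/d})$. Lemma D.2 then gives $N'^{1/d}\mathcal W_2(\nu,\eta)\to\sqrt{\beta I}$ in $L^2$. Finally,
$$|\mathcal W_2(\hat b,\hat\nu')-\mathcal W_2(\nu,\eta)|\le\mathcal W_2(\hat b,\nu)+\mathcal W_2(\hat\nu',\eta),$$
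and Thm. 4.3 and Lemma A.2 bound the two terms.

(b) Put $\zeta=|x|^2-2\phi$. We use a stability inequality of the type in Manole et al. (2024):
$$0\le\mathcal W_2^2(\hat b,\nu')-\mathcal W_2^2(\nu,\nu')-\int\zeta\,d(\hat b-\nu)\le C\,\mathcal W_2^2(\hat b,\nu).$$
The left inequality is Kantorovich duality. For the right one, take an optimal coupling $(x,y)$ of $\hat b$ and $\nu$, and couple $x$ with $\nabla\phi(y)$. Then use
$$|x-\nabla\phi(y)|^2-|y-\nabla\phi(y)|^2=\zeta(x)-\zeta(y)+2\big[\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)\big].$$
The bracket is $O(|x-y|^2)$ on bounded sets. Thms. 4.1 and 4.3 complete the proof. □

## C. Proofs for the Examples

Here $Z_{k,i}=Y_{k,i}$, and these points are almost surely distinct. We use the maps $T_k$ of Lemma B.1, which push $\hat b$ to $\hat\nu_k$.

### C.1. Proof of Theorem 5.1

**Construction.** Set $\delta=1/(1000d)$ and $\ell_j=8^{-j}/(10d)$. For $j\ge0$, let
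$$D_j=[4\ell_j,5\ell_j]\times[0,\ell_j]^{d-1}.$$
Their union has diameter at most one, and $D_j$ is at distance at least $2\ell_j$ from all the other cubes.

For $j\ge1$, choose a large integer $N_j>N_{j-1}$, starting from $N_0=1$. Then choose an integer $M_j$ such that
$$a_j:=2M_j^d/N_j\in[\ell_j^{d+1}/2,\ \ell_j^{d+1}].$$
With $C_d$ from Lemma D.2, take $N_j$ large enough that
$$(1-2/N_j)^{N_j-1}\ge\frac18,\qquad\frac{C_dN_j^{-2/d}}{\ell_j^2}\le\frac{a_j}{200},\qquad\epsilon_{N_j}^2\le\frac{\delta^2a_j}{100}. \tag{C.1}$$

Divide $D_j$ into $M_j^d$ cubes of side $s_j=\ell_j/M_j$, and note that $s_j\ge N_j^{-1/d}$. At the center of each, place a rescaled copy of a fixed continuous bump, with radius $\delta s_j$ and mass $2/N_j$. Put the remaining mass in one continuous bump in $D_0$. The bump heights in $D_j$ are $O(\ell_j)$, so the resulting density is continuous.

**The estimate.** Take $N=N_j$ and drop the index $j$. Let $\theta$ be the mass moved farther than $\delta s$ by an optimal coupling of $\nu$ and $\hat b$. Then $\mathcal W_2^2(\hat b,\nu)\ge\delta^2s^2\theta$.

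For a bump in $D$, let $B$ be the concentric closed ball of radius $2\delta s$. Call the bump *good* if $\hat b(B)\ge3/(2N)$. Every other bump contributes at least $1/(2N)$ to $\theta$, so those bumps have total $\nu$-mass at most $4\theta$.

Let $G$ be the union of the balls $B$ of good bumps, and let $D^+$ be the $\ell$-neighborhood of $D$. Then
$$\hat b(G)\ge a-5\theta,\qquad\hat b(D^+)\le a+\theta,\qquad\hat b(D^+\setminus G)\le6\theta.$$

Call a point of graph $k$ *lonely* if it lies in a bump of $D$ containing no other point of that graph. Let $\Lambda$ be the fraction of all $nN$ points that are lonely. By (C.1),
$$\mathbb E\Lambda=a(1-2/N)^{N-1}\ge a/8.$$

Let $x\in\operatorname{supp}\hat b$ lie in the ball $B$ of a good bump, and suppose that $T_k(x)$ is lonely. This point receives mass $1/N$. So at least a third of the mass $\hat b(B)$ is sent by $T_k$ to other points, all at distance at least $s/2$ from $T_k(x)$.

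Average (B.1) over $x'\in B$ with respect to $\hat b$. The fraction of indices $k$ for which $T_k(x)$ is lonely is then at most
$$\frac{2d\cdot4\delta s}{s/6}=0.048.$$
The mass sent into $D$ from outside $D^+$, averaged over $k$, is at most $V/\ell^2$. Consequently,
$$\Lambda\le0.048(a+\theta)+6\theta+V/\ell^2.$$

We have $\mathbb EV\le C_dN^{-2/d}$. Taking expectations and using (C.1) gives $0.125a\le0.053a+7\,\mathbb E\theta$, so $\mathbb E\theta\ge a/100$. Therefore
$$\mathbb E\mathcal W_2^2(\hat b,\nu)\ge\delta^2s^2a/100\ge\epsilon_N^2N^{-2/d}.\qquad\square$$

### C.2. Proof of Theorem 5.2

Let $M=\lceil N^{1/d}\rceil$ and $s=1/M$. Among the grid cubes of side $s$ touching the face $\{x_1=0\}$, choose $m=\lfloor M/4\rfloor^{d-1}\ge(M/8)^{d-1}$ cubes $D$ whose closed $s$-neighborhoods $D^+$ are disjoint. Let $\epsilon\le1/2$ be a constant to be chosen.

Call $D$ *good* if both of the following hold:

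- $\hat b(D^+)\ge s^d/2$;
- $D^+$ contains a point $x_D\in\operatorname{supp}\hat b$ with first coordinate at most $2\epsilon s$.

Consider any coupling of $\nu$ and $\hat b$. If the first condition fails, mass at least $s^d/2$ from $D$ moves by at least $s$. If the second fails, the mass $\epsilon s^d$ in $D\cap\{x_1\le\epsilon s\}$ moves by at least $\epsilon s$. Writing $m_g$ for the number of good cubes, we obtain
$$\mathcal W_2^2(\hat b,\nu)\ge(m-m_g)\,\epsilon^3s^{d+2}. \tag{C.2}$$

Put $R=8d(\sqrt d+2)$. Call a sample point *shallow* if its first coordinate is at most $4\epsilon s$. Let $E_k$ be the set of points of graph $k$ within distance $Rs$ of a shallow point of that graph. A union bound and $Ns^d\le1$ give
$$\mathbb E\,\hat\nu_k(E_k)\le4\epsilon s\big(1+(2R)^d\big). \tag{C.3}$$

Let $D$ be good. The first coordinates of the points $T_k(x_D)$ are nonnegative and average to at most $2\epsilon s$. Hence $T_k(x_D)$ is shallow for at least half of the indices $k$.

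For each $x\in D^+\cap\operatorname{supp}\hat b$, Eq. (B.1) and Markov's inequality give $|T_k(x)-T_k(x_D)|\le Rs$ for at least three quarters of the indices. So $T_k(x)\in E_k$ for at least a quarter of them. Integrating against $\hat b$ yields
$$\frac1n\sum_k\hat\nu_k(E_k)\ge\frac{m_gs^d}{8}.$$

By (C.3), $\mathbb Em_g\le32\epsilon(1+(2R)^d)M^{d-1}$. For $\epsilon$ small enough, depending only on $d$, this is at most $m/2$. Eq. (C.2) then gives
$$\mathbb E\mathcal W_2^2(\hat b,\nu)\ge\tfrac12m\,\epsilon^3s^{d+2}\ge c_dN^{-3/d}.\qquad\square$$

## D. Third-party Lemmas

**Lemma D.1** (optimal allocation; Huesmann & Sturm, 2013, Thm. 1.1, Sect. 1(c)–(d), Cor. 1.4). *Let $d\ge3$ and let $\Pi$ be a unit Poisson process. Among translation-equivariant couplings of $\mathcal L$ and $\Pi$, there is an almost surely unique one of least quadratic cost, and this cost is finite. It is a function of $\Pi$. It is induced by a map whose cells are convex polytopes of volume one.*

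A measurable function of $\Pi$ that commutes almost surely with each fixed translation has a version that is equivariant on an invariant set of full probability (Zimmer, 1984, Prop. B.5). We use this version of $\bar Q$ in Appx. B.2.

**Lemma D.2** (cost of one sample). *Let $d\ge5$, and let $\nu$ be a compactly supported probability measure whose absolutely continuous part has density $p$. If $\eta_N$ is the empirical measure of $N$ i.i.d. draws from $\nu$, then*
$$N^{2/d}\,\mathbb E\mathcal W_2^2(\eta_N,\nu)\to\beta_d\int p^{1-2/d}.$$
*If the support has diameter at most one, then $\mathbb E\mathcal W_2^2(\eta_N,\nu)\le C_dN^{-2/d}$ for every $N$.*

The limit is due to Huesmann et al. (2024). Its constant is identified with $\beta_d$ in Huesmann & Wachtel (2026, Thms. 1.1–1.2 and Eq. (1.3)). The uniform bound is from Fournier & Guillin (2015).

**Lemma D.3** (Pompeiu property; Machado & Robins, 2023). *Let $C\subset\mathbb R^d$, $d\ge2$, be a convex polytope with nonempty interior. A continuous function whose integral over every congruent copy of $C$ vanishes is identically zero.*

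**Lemma D.4** (Jacobian equation; McCann, 1997, Thm. 4.4). *Let $\psi$ be convex, and suppose $\nabla\psi$ pushes a probability density $r$ to a probability density $r'$. Then $r'(\nabla\psi)\det\nabla^2\psi=r$ almost everywhere on $\{r>0\}$, where $\nabla^2\psi$ is the Alexandrov Hessian.*
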